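# Two-Stage Beamforming in Massive MIMO: How Much Regret Can Be Saved by Leaving the DFT Codebook?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bandit based two-stage beamforming learns a set of discrete Fourier transform (DFT) beams and loses $O(\ln T)$ received energy over $T$ slots. We ask how much of this regret can be removed by exploring with arbitrary orthonormal pre-beamformers of the same effective dimension per user. We use the large-array Rayleigh model, with known angular supports and unknown per-beam signal-to-noise ratios (SNRs) in $[0,S]$, and assume a unique optimal beam set. No consistent policy improves on the asymptotic regret constant of DFT beam selection by more than a factor $(2+S)^2/(4+4S)$, whatever the numbers of antennas and users. This factor is sharp when each user may have two scattering clusters. For nested or disjoint supports, the sharp factor is $1$ up to $S=1$ and $(1+S)^2/(4S)$ beyond. For a single user, it is $1$ up to $S\approx2.16$ and grows as $\Theta(S/\ln S)$. For general one-ring users, these results determine the largest possible factor to within an additive $1/4$.

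**Index Terms**—Massive MIMO, two-stage beamforming, combinatorial multi-armed bandit, regret lower bound, Kantorovich inequality.

## I. INTRODUCTION

Two-stage beamforming (TSB) shortens downlink training in frequency division duplex massive MIMO by showing each user only a few effective dimensions. Joint spatial division and multiplexing builds the pre-beamformer from channel covariance matrices [1]. Active channel sparsification builds it from DFT beams after estimating these matrices [2]. Song et al. [3] removed the estimation phase by treating the beams as the base arms of a combinatorial multi-armed bandit. They gave an $O(\ln T)$ regret bound for an upper confidence bound rule, but no lower bound.

For a fixed finite action set, the best coefficient of $\ln T$ is the value of the Graves–Lai program [4]. This program was studied for combinatorial bandits in [5], and Dong and Ma [6] gave a general algorithm attaining it. A base station (BS), however, can superpose the arms of [3]. Its actions then form a continuum, and a lower bound for beam selection does not apply to it.

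Two lines of work suggest different answers on whether superposition helps. Müller and Rojas [7] studied Gaussian bandits in which power is spread over separately observed arms. There, spreading does not change the regret constant when the noise variance is known. In contrast, Cho, Xu and Lai [8] and Geng, Xu and Lai [9] showed that observing mixtures can speed up hypothesis testing and search. In TSB the unknowns are variances, a mixture is observed by many users at once, and every measurement is paid for in received energy. We know of no earlier bound on the value of superposition in this setting.

In this paper, we prove a regret lower bound that covers all orthonormal pre-beamformers, and we construct systems that meet it. The bound equals the Graves–Lai constant of DFT selection divided by a factor depending only on the peak SNR. The factor is exact in the worst case for each of three classes of systems. The proof replaces a pre-beamformer by a random beam set that collects at least as much energy and a guaranteed fraction of the information. Determinantal sampling [10], the matrix Kantorovich inequality [11] and the test-to-commit method [6] are borrowed tools. The comparison of regret constants and the matching constructions are the contribution.

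*Notations:* $\mathbf e_i$ is the $i$-th unit vector, and $\mathbf B_{A}$ consists of the rows of $\mathbf B$ indexed by $A$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $\mathrm{KL}(\boldsymbol\Sigma\|\boldsymbol\Sigma')$ for the Kullback–Leibler divergence of $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$ with respect to $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma')$.

## II. PRELIMINARY

A BS with $M$ antennas serves $K$ single-antenna users. All vectors are written in the DFT basis, so beam $i$ is $\mathbf e_i$. We adopt the large-array model, in which this basis diagonalizes the channel covariances:
$$\mathbf h_k(t)\sim\mathcal{CN}\big(\mathbf 0,\mathrm{diag}(p_{k,1},\dots,p_{k,M})\big),$$
independently over users and slots.

User $k$ has a known support $\Phi_k$, outside which $p_{k,i}=0$, and every beam lies in some support. The supports are intervals in the one-ring model. They are held fixed, as in the regret analysis of [3]. The noise variance is one, and the BS knows only that $p_{k,i}\in[0,S]$ for $i\in\Phi_k$. Let $\mathcal P$ be this box of instances, and put $\rho=1+S$.

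Fix an integer $\tau\ge1$. A pre-beamformer $\mathbf B\in\mathbb C^{M\times r}$, with any $r$, is *admissible* if
$$\mathbf B^H\mathbf B=\mathbf I,\qquad \operatorname{rank}\mathbf B_{\Phi_k}\le\tau\quad\text{for all }k .$$
Thus each effective channel has at most $\tau$ dimensions. All training passes through $\mathbf B$, and the BS receives from each user
$$\mathbf y_k=\mathbf B^H\mathbf h_k+\mathbf n_k\sim\mathcal{CN}(\mathbf 0,\mathbf B^H\mathbf V_k\mathbf B),\qquad \mathbf V_k=\mathrm{diag}(1+p_{k,i})_i .$$

A *selection* is a beam set $A$ with $|A\cap\Phi_k|\le\tau$ for all $k$. We identify it with the matrix whose columns are $\mathbf e_i$, $i\in A$. Selections are the super arms of [3].

The scalar divergence is
$$d(u,v)=\ln\frac vu+\frac uv-1=\int_0^1\frac{(1-\lambda)(u-v)^2}{(v+\lambda(u-v))^2}\,d\lambda. \tag{1}$$
Hence
$$\frac{(u-v)^2}{2\max(u,v)^2}\le d(u,v)\le\frac{(u-v)^2}{2\min(u,v)^2}. \tag{2}$$

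## III. THE REGRET LIMIT OF BANDIT BASED TSB

### A. Problem Formulation

Let $\mu_i(p)=\sum_kp_{k,i}$ and $\mathbf P=\mathbf B\mathbf B^H$. The mean received energy and the gap of $\mathbf B$ are
$$\mu_{\mathbf B}(p)=\sum_iP_{ii}\,\mu_i(p),\qquad \Delta_{\mathbf B}(p)=\max_A\mu_A(p)-\mu_{\mathbf B}(p),$$
where the maximum is over selections. Lemma 1 will show that gaps are nonnegative.

A policy chooses an admissible $\mathbf B_t$ from past feedback. It may randomize and may know the block length $T$. Its regret is $\mathrm{Reg}_T(p)=\mathbb E_p\sum_{t\le T}\Delta_{\mathbf B_t}(p)$. It is *consistent* if $\mathrm{Reg}_T(p)=o(T^a)$ for all $a>0$ and $p\in\mathcal P$.

Let $D_{\mathbf B}(p,q)$ be the divergence between the laws of one slot of feedback under $p$ and $q$. For a selection,
$$D_A(p,q)=\sum_k\sum_{i\in A\cap\Phi_k}d(1+p_{k,i},1+q_{k,i}).$$

Suppose that $p$ has a unique optimal selection $A^*$. Among the instances $q\in\mathcal P$ that agree with $p$ on all beams of $A^*$, define two sets:

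- $\Lambda(p)$ contains those for which $A^*$ is not optimal.
- $\Lambda^+(p)$ contains those for which $A^*$ is not the unique optimum.

The Graves–Lai constant of DFT selection is
$$c(p)=\inf_{\eta\ge0}\Big\{\sum_A\eta_A\Delta_A(p):\ \sum_A\eta_AD_A(p,q)\ge1\ \ \forall q\in\Lambda(p)\Big\}. \tag{3}$$
By continuity, the constraints extend to the closure of $\Lambda(p)$. We have $c(p)>0$ exactly when $\Lambda(p)\ne\emptyset$, that is, when raising the powers outside $A^*$ to $S$ would make $A^*$ suboptimal.

We consider three classes of systems, each with its own factor. Put $\psi(x)=d(1,1+x)/x$ and $\psi(0)=0$.

| Class | Systems | Factor |
|---|---|---|
| $\mathcal C_1$ | $K=1$ | $\Gamma_1=\max_{0\le x\le S}\psi(x)/\psi(S)$ |
| $\mathcal C_2$ | $\tau=1$, or any two supports are nested or disjoint | $\Gamma_2=1$ for $S\le1$, and $\Gamma_2=\frac{(1+S)^2}{4S}$ for $S>1$ |
| $\mathcal C_3$ | all systems | $\Gamma_3=\frac{(2+S)^2}{4(1+S)}=\frac{(1+\rho)^2}{4\rho}$ |

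The function $x^2\psi'(x)$ vanishes at $0$, has derivative $x(1-x)/(1+x)^3$, and tends to $-\infty$. Therefore $\psi$ increases up to a unique maximizer $x_*\approx2.1626$, where $\psi(x_*)\approx0.2162$, and then decreases. It follows that
$$\psi(x')\le\Gamma_1\psi(x)\qquad(0\le x'\le x\le S). \tag{4}$$
Also, $\Gamma_1=1$ exactly when $S\le x_*$, and $\Gamma_1\sim\psi(x_*)S/\ln S$ as $S\to\infty$.

### B. Replacing a Pre-Beamformer by a Random Selection

**Lemma 1:** For every admissible $\mathbf B$ there is a random selection $A$ with $\Pr(i\in A)=P_{ii}$ for all $i$. In particular, $\mathbb E\Delta_A(p)=\Delta_{\mathbf B}(p)$ for every $p$.

*Proof:* Give each $r$-element set $A$ the probability $|\det\mathbf B_A|^2$. This is the determinantal law of $\mathbf P$ [10]. By the Cauchy–Binet formula, these numbers sum to one. The same formula, applied after deleting row $i$, gives
$$\Pr(i\notin A)=\det(\mathbf I-\mathbf B^H\mathbf e_i\mathbf e_i^H\mathbf B)=1-P_{ii}.$$
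If $\det\mathbf B_A\neq0$, the rows indexed by $A$ are linearly independent. Then $|A\cap\Phi_k|\le\operatorname{rank}\mathbf B_{\Phi_k}\le\tau$. ∎

Superposition is therefore useless for energy when $p$ is known. The next lemma limits its use for learning.

**Lemma 2:** Let $\mathbf B^H\mathbf B=\mathbf I$, and let $\mathbf V,\mathbf V'$ be diagonal with entries $v_i,v_i'\in[1,\rho]$. Then
$$\mathrm{KL}(\mathbf B^H\mathbf V\mathbf B\,\|\,\mathbf B^H\mathbf V'\mathbf B)\le\Gamma_3\sum_iP_{ii}\,d(v_i,v_i').$$
If $\mathbf V$ and $\mathbf V'$ differ in at most one entry, $\Gamma_3$ can be replaced by $\Gamma_2$.

*Proof:* Put $\mathbf E=\mathbf V-\mathbf V'$ and $\mathbf W=\mathbf B^H\mathbf E\mathbf B$. For $\lambda\in[0,1]$, put $\mathbf U=\mathbf V'+\lambda\mathbf E$ and $\boldsymbol\Sigma=\mathbf B^H\mathbf U\mathbf B$. With $\phi(\lambda)=-\ln\det\boldsymbol\Sigma$, the divergence equals
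$$\phi(1)-\phi(0)-\phi'(0)=\int_0^1(1-\lambda)\operatorname{tr}\big[(\boldsymbol\Sigma^{-1}\mathbf W)^2\big]\,d\lambda .$$
By (1), it suffices to prove, for each $\lambda$ and the relevant factor $\Gamma$, that
$$\operatorname{tr}\big[(\boldsymbol\Sigma^{-1}\mathbf W)^2\big]\le\Gamma\sum_iP_{ii}\frac{E_{ii}^2}{U_{ii}^2}=\Gamma\,\|\mathbf U^{-1}\mathbf E\mathbf B\|_F^2. \tag{5}$$

Write $\boldsymbol\Sigma^{-1}\mathbf W=(\boldsymbol\Sigma^{-1}\mathbf B^H\mathbf U)(\mathbf U^{-1}\mathbf E\mathbf B)$. The left side of (5) is at most
$$\|\boldsymbol\Sigma^{-1}\mathbf W\|_F^2\le\|\boldsymbol\Sigma^{-1}\mathbf B^H\mathbf U^2\mathbf B\boldsymbol\Sigma^{-1}\|\;\|\mathbf U^{-1}\mathbf E\mathbf B\|_F^2 .$$
The entries of $\mathbf U$ lie in $[1,\rho]$, so $\mathbf U^2\preceq(1+\rho)\mathbf U-\rho\mathbf I$. This gives the Kantorovich bound (cf. [11])
$$\boldsymbol\Sigma^{-1}\mathbf B^H\mathbf U^2\mathbf B\boldsymbol\Sigma^{-1}\preceq(1+\rho)\boldsymbol\Sigma^{-1}-\rho\boldsymbol\Sigma^{-2}\preceq\frac{(1+\rho)^2}{4\rho}\mathbf I ,$$
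which proves (5) with $\Gamma_3$.

Now suppose that only $E_{ii}$ is nonzero. Let $\mathbf a=\mathbf B^H\mathbf e_i$ and $w=\|\mathbf a\|^2=P_{ii}$. Since $\boldsymbol\Sigma\succeq\mathbf I+(U_{ii}-1)\mathbf a\mathbf a^H$, the left side of (5) is
$$E_{ii}^2(\mathbf a^H\boldsymbol\Sigma^{-1}\mathbf a)^2\le\frac{wE_{ii}^2}{U_{ii}^2}\cdot\frac{wU_{ii}^2}{(1+(U_{ii}-1)w)^2}.$$
The last fraction is nondecreasing in $U_{ii}$, so it is at most $w\rho^2/(1+Sw)^2$. Over $w\in[0,1]$ this is largest at $w=\min(1,1/S)$, where it equals $\Gamma_2$. ∎

### C. Turning an Exploration Design into a Policy

A *design* for $p$ is a finitely supported family of weights $\eta_{\mathbf B}\ge0$ on admissible pre-beamformers such that
$$\sum_{\mathbf B}\eta_{\mathbf B}D_{\mathbf B}(p,q)\ge1\quad\text{for all }q\in\Lambda^+(p).$$
Its *cost* is $\sum_{\mathbf B}\eta_{\mathbf B}\Delta_{\mathbf B}(p)$.

Let $\mathcal B$ be a finite admissible family containing all selections, and put $\ell=\ln T$. Let $Q(A)$ be the compact set of instances for which $A$ is not the unique optimal selection. Algorithm 1 adapts the method of [6]. We include its analysis because our rewards are unbounded.

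**Algorithm 1: Test and commit over $\mathcal B$.**

1. Play each single beam $\lceil\ell^{1/2}\rceil$ times. Let $\hat p_{k,i}$ be the empirical received power minus one, clipped to $[0,S]$. Let $\hat A$ be optimal for $\hat p$.
2. Choose integers $0\le n_{\mathbf B}\le\ell^{1.1}$, $\mathbf B\in\mathcal B$, that minimize $\sum n_{\mathbf B}\Delta_{\mathbf B}(\hat p)$ subject to $\sum n_{\mathbf B}D_{\mathbf B}(\hat p,q)\ge\ell+\ell^{0.95}$ for all $q\in Q(\hat A)$. If there are none, go to step 4. Otherwise play each $\mathbf B$ exactly $n_{\mathbf B}$ times.
3. Let $\mathcal L$ be the likelihood of the data of step 2. If $\mathcal L(\hat p)\ge T\mathcal L(q)$ for all $q\in Q(\hat A)$, play $\hat A$ in all remaining slots.
4. Otherwise play each single beam $\lceil\ell^2\rceil$ times, and commit to the selection that is best on these new samples.

**Lemma 3:** Algorithm 1 is consistent. If $p$ has a unique optimal selection, then $\limsup_T\mathrm{Reg}_T(p)/\ln T$ is at most the cost of any design for $p$ supported on $\mathcal B$.

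*Proof:* Exploration uses $O(\ell^2)$ slots. If $\hat A$ is suboptimal, then $p\in Q(\hat A)$. Given step 1, the ratio $\mathcal L(\hat p)/\mathcal L(p)$ has mean one. By Markov's inequality, step 3 therefore commits wrongly with probability at most $1/T$. Step 4 does so with probability $e^{-\Omega(\ell^2)}$, by Bernstein's inequality for sub-exponential variables [12]. Wrong commitments thus cost $O(1)$, and $\mathrm{Reg}_T(p)=O(\ell^2)$ for every $p$.

Fix a design $\eta$ and $\delta>0$. The set
$$\Big\{q\in Q(A^*):(1+2\delta)\sum\eta_{\mathbf B}D_{\mathbf B}(p,q)\le1+\delta\Big\}$$
is compact and misses $\Lambda^+(p)$. Hence $D_{A^*}(p,\cdot)$ is bounded away from zero on it. Adding a large weight on $A^*$ to $(1+2\delta)\eta$ gives, at no further cost, weights $\eta'$ with $\sum\eta'_{\mathbf B}D_{\mathbf B}(p,q)\ge1+\delta$ on all of $Q(A^*)$.

Let $\mathcal E$ be the event that $\max|\hat p_{k,i}-p_{k,i}|\le\ell^{-0.2}$ and that, for every $\mathbf B$ and $k$, the samples of step 2 satisfy
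$$\Big\|\sum\mathbf y_k\mathbf y_k^H-n_{\mathbf B}\mathbf B^H\mathbf V_k\mathbf B\Big\|\le\ell^{0.8}.$$
Bernstein's inequality gives $\Pr(\mathcal E^c)\le e^{-\Omega(\ell^{0.1})}$. Exploration on $\mathcal E^c$ therefore costs $o(1)$ in expectation.

On $\mathcal E$, for large $T$, we have $\hat A=A^*$. By uniform continuity, $n_{\mathbf B}=\lceil\ell\eta'_{\mathbf B}\rceil$ is then feasible in step 2. Gaps are Lipschitz in $p$, so step 2 costs at most $(1+2\delta)\ell\sum\eta_{\mathbf B}\Delta_{\mathbf B}(p)+O(\ell^{0.9})$.

The log-likelihood ratio is affine in the matrices $\sum\mathbf y_k\mathbf y_k^H$. Its coefficients are bounded because every covariance is at least $\mathbf I$. Thus, on $\mathcal E$ and uniformly over $q\in Q(A^*)$,
$$\ln\frac{\mathcal L(\hat p)}{\mathcal L(q)}=\sum n_{\mathbf B}D_{\mathbf B}(\hat p,q)+O(\ell^{0.9})\ge\ell .$$
So step 3 commits to $A^*$. Step 1 costs $o(\ell)$, and $\delta$ is arbitrary. ∎

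Call $p$ *regular* if $A^*$ is unique and no nonempty subset of $A^*$ has an energy that is an integer multiple of $S$. This excludes only a subset of finitely many hyperplanes.

For regular $p$, the set $\Lambda^+(p)$ lies in the closure of $\Lambda(p)$. To see this, let $A\ne A^*$ tie with $A^*$ under $q\in\Lambda^+(p)$. Then $\mu_{A\setminus A^*}(q)=\mu_{A^*\setminus A}(p)$, and $A^*\setminus A$ is nonempty by uniqueness. So some power on $A\setminus A^*$ is below $S$, and raising it slightly breaks the tie.

Consequently, Algorithm 1 with selections alone has regret at most $(c(p)+o(1))\ln T$ at every regular $p$.

### D. The Lower Bound

**Theorem 1:** Consider a system in $\mathcal C_j$, $j\in\{1,2,3\}$, and an instance $p$ with a unique optimal selection. Every consistent policy satisfies
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(p)}{\ln T}\ge\frac{c(p)}{\Gamma_j}.$$
If the policy uses only selections, the same holds with $1$ in place of $\Gamma_j$.

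*Proof:* *Step 1: information needed.* Fix $q\in\Lambda(p)$. In each slot, draw an auxiliary selection $A_t$ from $\mathbf B_t$ by Lemma 1. Let $\mathcal F$ be the event that $A_t=A^*$ in more than $T/2$ slots. The sequence $A_t$ has the same expected regret as the policy, so
$$\Pr_p(\mathcal F^c)+\Pr_q(\mathcal F)=O\big((\mathrm{Reg}_T(p)+\mathrm{Reg}_T(q))/T\big).$$
By the Bretagnolle–Huber inequality [13, Thm. 14.2], the left side is at least $\frac12e^{-D}$, where $D$ is the divergence between the two laws of the history. The chain rule and consistency give
$$D=\mathbb E_p\sum_{t\le T}D_{\mathbf B_t}(p,q)\ge(1-o(1))\ln T. \tag{6}$$

*Step 2: a sufficient set of alternatives.* For $j=3$, let $\Lambda'=\Lambda(p)$. For $j\le2$, let $\Lambda'$ contain those $q\in\Lambda(p)$ with $q\ge p$ that change at most one power of each user. We claim that any $q\in\Lambda(p)$ can be moved into $\Lambda'$ by resetting some of its entries to those of $p$.

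- If $\tau=1$, take a selection $A$ that beats $A^*$ under $q$, and reset all beams outside $A$. Each support contains at most one beam of $A$.
- If the supports are nested or disjoint, which includes $K=1$, then only the maximal supports constrain a selection, and these are disjoint. So $A^*$ can be improved under $q$ by adding or exchanging in one beam. Reset all other beams.

In both cases, also reset every entry with $q_{k,i}<p_{k,i}$. This proves the claim. Resetting does not increase any $D_A(p,q)$. Hence the constraints indexed by $\Lambda'$ imply all constraints in (3).

*Step 3: rounding.* For each admissible $\mathbf B$ we construct a random selection $\tilde A$ with
$$\mathbb E\Delta_{\tilde A}(p)\le\Delta_{\mathbf B}(p),\qquad D_{\mathbf B}(p,q)\le\Gamma_j\,\mathbb ED_{\tilde A}(p,q)\quad(q\in\Lambda'). \tag{7}$$
For $j=2,3$, take the selection of Lemma 1 and apply Lemma 2 to each user.

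For $j=1$, write $\mathbf V=\mathbf V_1$ and $\boldsymbol\Sigma=\mathbf B^H\mathbf V\mathbf B$. Apply Lemma 1 to the admissible matrix $\tilde{\mathbf B}=\mathbf V^{1/2}\mathbf B\boldsymbol\Sigma^{-1/2}$. Since $\mathbf B^H\mathbf V^2\mathbf B\succeq\boldsymbol\Sigma^2$,
$$\mu_{\tilde{\mathbf B}}(p)=\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf B^H\mathbf V^2\mathbf B)-r\ge\operatorname{tr}\boldsymbol\Sigma-r=\mu_{\mathbf B}(p).$$
An alternative $q\in\Lambda'$ multiplies one entry $V_{ii}$ by $1+x$, with $0<x\le S$. After whitening by $\boldsymbol\Sigma^{-1/2}$, the feedback covariance under $q$ is $\mathbf I+x\tilde{\mathbf B}^H\mathbf e_i\mathbf e_i^H\tilde{\mathbf B}$. Put $w=\|\tilde{\mathbf B}^H\mathbf e_i\|^2=\Pr(i\in\tilde A)$. Then (4) gives
$$D_{\mathbf B}(p,q)=xw\,\psi(xw)\le\Gamma_1\,w\,x\psi(x)=\Gamma_1\,\mathbb ED_{\tilde A}(p,q).$$

If $\mathbf B$ is itself a selection, (7) holds with $\tilde A=\mathbf B$ and factor $1$.

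*Step 4: conclusion.* Round every $\mathbf B_t$ as in Step 3. Let $n_A(T)$ be the expected number of slots, under $p$, in which the result is $A$. By (7), $\mathrm{Reg}_T(p)\ge\sum_An_A(T)\Delta_A(p)$.

Assume that the lower limit in the theorem is finite. Along a subsequence attaining it, $n_A(T)/\ln T$ converges to some $\eta_A$ for every $A\ne A^*$. Since $D_{A^*}(p,q)=0$ on $\Lambda'$, (6) and (7) show that
$$\sum_{A\neq A^*}\Gamma_j\eta_AD_A(p,q)\ge1\qquad(q\in\Lambda').$$
By Step 2, $\Gamma_j\eta$ is feasible in (3). Therefore $\sum\eta_A\Delta_A(p)\ge c(p)/\Gamma_j$. ∎

## IV. EXAMPLES AND NUMERICAL VALUES

In this section, we show that none of the three factors can be reduced.

**Theorem 2:** For every $S>0$, $\varepsilon>0$ and $j\in\{1,2,3\}$, there exist a system in $\mathcal C_j$, an instance $p$ with a unique optimal selection and $c(p)>0$, and a consistent policy such that
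$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(p)}{\ln T}\le(1+\varepsilon)\frac{c(p)}{\Gamma_j}.$$
For $j=1,2$ the supports are intervals, and for $j=2$ any value of $\tau$ may be prescribed. For $j=3$ each support is a union of at most two intervals.

*Proof:* By Lemma 3, it suffices to bound $c(p)$ from below and exhibit a cheap design.

We use the following fact twice. Choose one column of $\mathbf B$ for each user in some set. Let the feedback of user $k$ on its column have variance $u_k$ under $p$ and $u_k+\beta_k$ under $q$. If $nD_{\mathbf B}(p,q)<1$, then data processing and (2) give
$$|\beta_k|\le\xi:=\rho\sqrt{2/n},\qquad\sum_k\frac{\beta_k^2}{(u_k+\xi)^2}\le\frac2n. \tag{8}$$

### A. One User ($j=1$)

The user's support has $\tau+g$ beams, with $g\ge\tau$. The first $\tau$ beams have power $s\in(0,S)$ and form $A^*$. The other beams have power zero. This describes an overestimated angle range, and the design pools the empty beams in the spirit of [8], [9].

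Raising one empty beam $i$ to power $s$ gives a point in the closure of $\Lambda(p)$. So feasible weights in (3) satisfy $\sum_{A\ni i}\eta_A\ge1/(s\psi(s))$. Since $\Delta_A\ge s|A\setminus A^*|$, we obtain $c(p)\ge g/\psi(s)$.

Let $\mathbf B$ consist of $\tau$ columns of the unitary $g$-point DFT matrix, placed on the empty beams. Its gap is $\tau s$, and $P_{ii}=\tau/g$ on these beams.

Every $q\in\Lambda^+(p)$ gives power at least $s$ to some empty beam. The feedback covariance is $\mathbf I$ under $p$, and under $q$ it has an eigenvalue of at least $1+s_0$, where $s_0=s\tau/g$. Hence $D_{\mathbf B}(p,q)\ge s_0\psi(s_0)$.

The weight $1/(s_0\psi(s_0))$ on $\mathbf B$ is therefore a design, with cost $g/\psi(s_0)$. The ratio $\psi(s_0)/\psi(s)$ tends to $\Gamma_1$ as $s\to S$ and $\tau/g\to\min(1,x_*/S)$.

### B. Nested One-Ring Users ($j=2$)

If $S\le1$, then $\Gamma_2=1$. Any regular single-user instance with $\tau+1$ beams and powers in $(0,S)$ suffices, by Section III-C.

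Let $S>1$, and fix $s\in(1,S)$ and $\delta>0$. There are $\tau+1$ beams. One wide user has power $S/2$ on all of them. Each beam also has $R$ narrow users supported on that beam alone, where $R$ is large. Their power is $s+1/R$ on beams $1,\dots,\tau$ and $s$ on beam $\tau+1$.

Then $A^*=\{1,\dots,\tau\}$, and every selection containing beam $\tau+1$ has gap at least one. Raising the narrow users of beam $\tau+1$ by $1/R$ gives a point in the closure of $\Lambda(p)$. By (2), the divergence per play of this beam is at most $1/(2R(1+s)^2)$. Thus
$$c(p)\ge2R(1+s)^2 .$$

Put $w=1/s$ and
$$\mathbf B=\big[\mathbf e_1,\dots,\mathbf e_{\tau-1},\ \sqrt{1-w}\,\mathbf e_\tau+\sqrt w\,\mathbf e_{\tau+1}\big].$$
This pre-beamformer has gap $w$. It leaks just enough power into beam $\tau+1$ for the narrow users there to receive an SNR of one. Give it the weight $n=8(1+\delta)R/w^2$.

Suppose that $q\in\Lambda^+(p)$ and $nD_{\mathbf B}(p,q)<1$. Write $x_k=q_{k,\tau+1}-p_{k,\tau+1}$. Membership in $\Lambda^+(p)$ requires $\sum_kx_k\ge1$.

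Apply (8) to the last column. Here $\beta_k=wx_k$, and $u_k=2$ for the narrow users of beam $\tau+1$. Bounding the wide user separately and using the Cauchy–Schwarz inequality for the narrow users, we get
$$\sum_kx_k\le\frac\xi w+\frac{(2+\xi)\sqrt{2R/n}}{w}=\frac\xi w+\frac{1+\xi/2}{\sqrt{1+\delta}} .$$
This is below one for large $R$, a contradiction. So we have a design of cost $nw=8(1+\delta)Rs$.

The ratio of $c(p)$ to this cost is at least $(1+s)^2/(4s(1+\delta))$. It tends to $\Gamma_2$ as $s\to S$ and $\delta\to0$.

### C. Two Clusters per User ($j=3$)

To exceed $\Gamma_2$, the critical alternatives must change several powers of the same user. We arrange that every nearly optimal selection takes a group of beams either entirely or not at all. Only the total power of each group must then be learned accurately.

*The system.* Fix $g\ge2$, numbers $v_1,\dots,v_g\in(1,\rho)$, and $\delta>0$. Let $m_1$ and $m_2$ be the averages of $v_l$ and $v_l^2$. Set $\tau=g$. We choose a large integer $N$ first and a large integer $R$ afterwards. Put
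$$F=N/g,\qquad\theta=\min(S/2,g^{-2}),\qquad L=Rg(m_1-1)+2\theta,$$
and take $R$ large enough that $L\ge F$.

The beams form disjoint intervals $H_0,\dots,H_N$ and $G_1,\dots,G_N$ of size $g$, and $Z_1,\dots,Z_N$ of size $g-1$. Each $Z_a$ is adjacent to $G_a$. There are three kinds of users.

1. *Probes.* For each $a\ge1$ and each of the $g$ cyclic shifts of $(v_1,\dots,v_g)$, there are $R$ users with support $G_a$ whose values $1+p_{k,i}$ equal that shift.
2. *Blockers.* For each $a\ge1$, there is one user with support $G_a\cup Z_a$, one with support $H_a\cup\{i\}$ for every $i\in G_a\cup Z_a$, and one with support $H_0\cup\{i\}$ for every $i\in Z_a$. All their powers equal $\theta$.
3. *Fillers.* These are single-beam users on the $H$ and $Z$ beams. They raise the total energies to
$$\mu_i=F\ \text{ on }H_0,\qquad\mu_i=gL+1\ \text{ on }H_a\ (a\geq1),\qquad\mu_i=L+\tfrac1{g-1}\ \text{ on }Z_a .$$

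The blockers alone stay below these totals, by the choice of $\theta$. On $G_a$ we have $\mu_i=L$. Use as few fillers as possible with powers at most $S/2$. Then each $G$ or $Z$ beam has at most $CR$ users, where $C$ depends only on $g$ and $S$.

*The gaps.* Let $A^*=H_0\cup\dots\cup H_N$. For a selection $A$, put $r_a=|A\cap G_a|$ and $z_a=|A\cap Z_a|$, so that $r_a+z_a\le g$.

If $r_a+z_a\ge1$, then $A$ misses a beam of $H_a$. Its energy loss relative to $A^*$ on $H_a\cup G_a\cup Z_a$ is then at least
$$(g-r_a-z_a)L+1-\frac{z_a}{g-1}\ge0. \tag{9}$$
If $r_a+z_a=0$, that loss is also nonnegative. If some $z_a\ge1$, then $A$ misses a beam of $H_0$, and missing such a beam costs $F$. Two consequences follow.

(i) *If $A\ne A^*$ loses less than $F$, then $A\setminus A^*=\bigcup_{a\in J}G_a$ for some nonempty $J$, and the loss is at least $|J|$.* Indeed, all $z_a$ vanish, and (9) with $L\ge F$ forces $r_a\in\{0,g\}$. A proper subset of $A^*$ loses at least $F$, so $J\neq\emptyset$. In particular, $A^*$ is the unique optimum.

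(ii) *Every selection satisfies $\Delta_A\ge\sum_ar_a/g$.* If $H_0\subseteq A$, each group with $r_a\ge1$ loses at least one. Otherwise such a group loses at least $(r_a-1)/g$, by (9) and $z_a\le g-r_a$. The loss $F$ on $H_0$ then supplies the remaining $1/g$ per group.

*The constant $c(p)$.* Fix $a$, and raise each probe variance $v$ on $G_a$ by $v^2/(Rg^2m_2)$. For large $R$ the variances stay below $\rho$. The energy of $G_a$ rises by exactly one, so exchanging one beam of $H_a$ for $G_a$ ties with $A^*$.

The resulting $q$ is thus in the closure of $\Lambda(p)$. By (2), it satisfies $D_A(p,q)\le r_a/(2Rg^3m_2)$. Summing the corresponding constraints of (3) over $a$ and using (ii) gives
$$c(p)\ge2FRg^3m_2. \tag{10}$$

*The design.* Let $A_0$ contain all $H$ and $Z$ beams except one beam from each of $H_0,\dots,H_N$. For $l=1,\dots,g$, let $A_l$ be $A_0$ together with the $l$-th beam of every $G_a$. Let $\mathbf B$ have the columns of $A_0$ together with
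$$\mathbf b_a=g^{-1/2}\sum_{i\in G_a}\mathbf e_i,\qquad a=1,\dots,N.$$
Each of $A_1,\dots,A_g,\mathbf B$ is admissible and has gap $F$. Give the weight $\delta R$ to each of $A_1,\dots,A_g$, and the weight $n=2(1+\delta)Rg^3m_1^2$ to $\mathbf B$.

Suppose that some $q\in\Lambda^+(p)$ has weighted divergence below one, and put $x=q-p$. The selections $A_1,\dots,A_g$ cover all beams outside $A^*$, so (2) gives
$$\sum_{k,i}x_{k,i}^2\le\frac{2\rho^2}{\delta R}. \tag{11}$$
At most $2gNCR$ entries of $x$ are nonzero. Hence $\sum|x_{k,i}|\le2\rho\sqrt{gCN/\delta}$. Fix $N$, independently of $R$, so that this is below $F=N/g$.

A selection $A\ne A^*$ that is at least as good as $A^*$ under $q$ then has $\Delta_A(p)<F$. By (i), there is a nonempty $J$ with
$$\sum_{a\in J}\sum_{i\in G_a}\sum_kx_{k,i}\ge|J|. \tag{12}$$

The blockers have $2gN$ entries on the $G$ beams. By (11), they contribute $o(1)$ to (12) as $R\to\infty$.

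A probe of $G_a$ has variance $u_k=m_1$ on the column $\mathbf b_a$, and $\beta_k=g^{-1}\sum_{i\in G_a}x_{k,i}$. By (8) and the Cauchy–Schwarz inequality, the $Rg|J|$ probes in (12) contribute at most
$$g\sqrt{Rg|J|}\,(m_1+\xi)\sqrt{2/n}=\frac{1+\xi/m_1}{\sqrt{1+\delta}}\sqrt{|J|}.$$
For large $R$ this contradicts (12). So the weights form a design, with cost $FR\,(2(1+\delta)g^3m_1^2+\delta g)$.

The ratio of the bound (10) to this cost tends to $m_2/m_1^2$ as $\delta\to0$. Finally, take $g$ large. Let a fraction close to $1/(1+\rho)$ of the $v_l$ approach $\rho$, and let the rest approach $1$. Then $m_1\to2\rho/(1+\rho)$ and $m_2\to\rho$, so $m_2/m_1^2\to\Gamma_3$. ∎

The feedback used in Examples A and B is produced by $\tau$ orthogonal pilots, since no pre-beamformer there has more than $\tau$ columns. In Example C, $2\tau$ orthogonal pilots suffice. Reuse $\tau$ of them in every $H_a$ and the other $\tau$ in every $G_a\cup Z_a$.

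### D. The One-Ring Model

Call $c(p)/\liminf_T(\mathrm{Reg}_T(p)/\ln T)$ the *gain* of a consistent policy at an instance with a unique optimal selection and $c(p)>0$.

**Corollary 1:** The supremum of the gain over systems in $\mathcal C_j$ is $\Gamma_j$. Over all one-ring systems, the supremum lies in $[\Gamma_2,\Gamma_3]$. Moreover, $\Gamma_3-\Gamma_2<1/4$ and $\Gamma_3/\Gamma_2\le32/27$.

*Proof:* The first two statements follow from Theorems 1 and 2. For $S\le1$, we have $\Gamma_2=1$ and $\Gamma_3\le9/8$. For $S>1$,
$$\Gamma_3-\Gamma_2=\frac14-\frac1{4S(1+S)},\qquad\frac{\Gamma_3}{\Gamma_2}=\frac{S(2+S)^2}{(1+S)^3},$$
and the ratio is largest at $S=2$. ∎

Table I evaluates the three formulas. The entries are suprema over systems and instances, so a particular system may gain less.

**TABLE I. Largest gain over DFT beam selection**

| Peak per-beam SNR $S$ | $\Gamma_1$ | $\Gamma_2$ | $\Gamma_3$ |
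|---|---|---|---|
| −10 dB | 1 | 1 | 1.002 |
| 0 dB | 1 | 1 | 1.125 |
| 10 dB | 1.45 | 3.03 | 3.27 |
| 20 dB | 5.96 | 25.50 | 25.75 |

## V. CONCLUSION

In the large-array model with known supports, the logarithmic regret order of [3] cannot be improved by any admissible pre-beamformers at an instance with $c(p)>0$. The constant can fall below that of DFT selection, but only by a factor controlled by the peak SNR. We have found the exact worst-case factor for one user, for nested or disjoint supports, and for general supports. At regular instances, DFT selection is asymptotically optimal up to about 3.35 dB in the first case and up to 0 dB in the second.

For arbitrarily overlapping one-ring users, the exact factor within $[\Gamma_2,\Gamma_3]$ remains open. The results are asymptotic in $T$ and concern received energy rather than spectral efficiency. Algorithm 1 serves to prove attainability and is not claimed to be computationally efficient.
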